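# Floquet asymptotics for moments of order m ≥ 2 of linear systems under bounded regenerative switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the long-time behavior of the moments of a switched linear system driven by a regenerative process, assuming bounded cycle lengths and bounded mode matrices. For every real $m\ge2$ and every nonzero initial state, the $m$th moment of the state equals $t^\gamma e^{\lambda t}(c(t)+o(1))$. Here $c$ is almost periodic and bounded away from zero, and $\gamma=p+qm/2$ with nonnegative integers $p,q$. No parity, positivity or irreducibility is assumed. All these values of $\gamma$ occur. The range of $m$ is sharp: one three-dimensional system has no such asymptotics for any $0<m<2$. The formula also holds for discrete-time systems with arbitrary i.i.d. matrices having a finite $m$th moment, $m\ge2$, unless the state vanishes in finite time.

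## 1. Introduction

Ogura and Martin [1] extended Floquet's stability test to linear systems whose switching signal is regenerative. If $m$ is even, or if $m$ is an integer and the system is positive, then $m$th mean stability is decided by the expected $m$-lift of the transition matrix over one cycle. The extension to Markov regenerative signals [2] has the same restriction, which makes the moments obey a closed finite-dimensional equation.

Floquet's theorem contains more than a stability test. It shows that the norm of every nonzero solution is asymptotic to the product of an exponential, a power of $t$ and an almost periodic function. The power governs the behavior on the stability boundary, and it measures the amplification along a cascade of subsystems with a common growth rate. We ask whether this part of the theorem survives random switching when the moment equations do not close.

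The known results mostly concern products of independent and identically distributed (i.i.d.) matrices, whose exponential moment growth rate is the $m$-radius [3]. For an irreducible finite family, the normalized moments stay between two positive constants [4, 5]. For invertible, strongly irreducible and proximal families satisfying moment conditions, they converge [6]. Cascades and observer-based loops, however, are reducible. Damek and Matsui [7] treated triangular $2\times2$ matrices and, under further conditions, found the factors $k$, $k^{m/2}$ and $k^m$ as a step in their study of tails. Matsui and Świątkowski [8] raise the corresponding tail problem in higher dimensions. Scalar systems modulated by a reducible Markov chain are treated in [9]. For worst-case switching, the correction to exponential growth need not be a power at all; see [10, 11] and the references there.

This paper proves the asymptotic form of Floquet's theorem for every real $m\ge2$, under only the two boundedness assumptions of [1]. The possible powers of $t$ are exactly the numbers $p+qm/2$ with integers $p,q\ge0$, and the result fails for every $0<m<2$. We know of no earlier proof, for general i.i.d. matrices and $m>2$ not an even integer, that a polynomial order of growth exists. The theorem is structural: it does not give an algorithm for $\lambda$ or $\gamma$.

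The proof first finds the order of growth by a doubling argument. It then shows that the rescaled products have a unique limit up to an almost periodic phase. Finally it passes from cycles to continuous time. We borrow several classical ideas: extremal norms and insertion of short words [4, 5], transfer operators on Hölder functions [6], minimal ideals of matrix semigroups [12], and graded rescaling as in limit theorems on nilpotent groups [13]. We also use Lindeberg's replacement method.

Section 2 introduces the systems, and Section 3 states the main result with examples. Section 4 contains the proof. Section 5 treats discrete-time regenerative systems.

### 1.1. Mathematical preliminaries

Let $\mathbb N=\{0,1,\dots\}$ and $\|X\|_{L^m}=E[\|X\|^m]^{1/m}$. The state norm is Euclidean. We write $\lesssim$ and $\asymp$ for inequalities up to positive constants; growth estimates refer to large times. Homogeneous means positively homogeneous.

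A function or sequence is *asymptotically almost periodic* (AAP) if it is the sum of a Bohr almost periodic one and one that tends to zero. This class is closed under the seminorm $\limsup\|\cdot\|$. We use the following facts.

**F1** (Jacobs–de Leeuw–Glicksberg [14, Chapter 16]). Let an operator $\mathcal T$ on a complex Banach space have relatively compact orbits. Then the space is the direct sum of $\{f:\mathcal T^kf\to0\}$ and the closed span of the eigenvectors with unimodular eigenvalues.

**F2** (Hennion [15]). Let the unit ball of a Banach space be totally bounded in a weaker norm $|\cdot|$, and let $\mathcal T$ be bounded in both norms. If $\|\mathcal T^kf\|\le\theta\|f\|+C|f|$ for some $k$ and $\theta<1$, then the essential spectral radius of $\mathcal T$ is less than one.

**F3** ([16, 17]). A bounded continuous function from $[0,\infty)$ to a Banach space is AAP if its forward translates are relatively compact in the supremum norm. If $G$ is almost periodic and $\varepsilon>0$, there is a nonnegative trigonometric polynomial $B$ of mean one (a Bochner–Fejér kernel) such that
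$$\Big\|G(s)-\frac1{|I|}\int_IB(s-u)G(u)\,du\Big\|\le\varepsilon$$
for all $s$ and all sufficiently long intervals $I$.

**F4.** Call a sequence $a_k$ *elementary* if it is a finite sum of terms $Ck^j\zeta^k$ plus an exponentially small remainder. Suppose that $a_k=O(k^w)$ with $w\ge0$. Inspection of the leading terms shows that $k^{-w}a_k$ is AAP and tends to zero if $w\notin\mathbb N$. It also shows that $1+\max_{j\le k}|a_j|\asymp k^b$ for some $b\in\mathbb N$.

## 2. Regenerative switched linear systems

Let $\sigma$ be a regenerative process with values in a set $\mathcal S$. Thus $\sigma$ is a concatenation of i.i.d. cycles of lengths $R_1,R_2,\ldots>0$. Put $Z_0=0$ and $Z_k=R_1+\dots+R_k$. For real $n\times n$ matrices $A_s$, consider
$$\Sigma:\quad \frac{dx}{dt}=A_{\sigma_t}x(t),\qquad x(0)=x_0\in\mathbb R^n .$$
We keep the following two assumptions of [1], with their labels. Its assumption A1, on parity or positivity, is not made.

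- **A2.** $T=\operatorname{ess\,sup}R_1$ is finite.
- **A3.** $K=\sup_s\|A_s\|$ is finite.

Let $\Phi(t)$ be the transition matrix from $0$ to $t$, and let $M_k$ be the one from $Z_k$ to $Z_{k+1}$. The $M_k$ are i.i.d. By A3,
$$e^{-K|t-s|}\|x(s)\|\le\|x(t)\|\le e^{K|t-s|}\|x(s)\|.\tag{1}$$

## 3. Growth characterization

**Theorem 1.** *Assume A2 and A3. Let $m\ge2$ be real and $x_0\ne0$. There exist $\lambda\in\mathbb R$, $\gamma\in\mathbb N+\frac m2\mathbb N$ and an almost periodic function $c$ with $\inf c>0$ such that*
$$E[\|x(t)\|^m]=t^\gamma e^{\lambda t}\big(c(t)+o(1)\big)\qquad(t\to\infty).$$

The next two examples show that the theorem is sharp. Their cycle matrices take finitely many values, each triangular with positive diagonal. Such matrices have real logarithms, so they are realized by systems $\Sigma$ with $R_1=1$. By (1), it suffices to consider integer times. The $\varepsilon_k$ are independent fair signs.

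**Example 2** (all exponents occur). For $M_k=\begin{bmatrix}1&\varepsilon_k\\0&1\end{bmatrix}$ and $x_0=(0,1)^\top$, Khintchine's inequality gives $E[\|x(k)\|^m]\asymp k^{m/2}$.

Next let $M_k=\begin{bmatrix}\alpha_k&1\\0&1\end{bmatrix}$, where the i.i.d. variables $\alpha_k>0$ take two values and $E[\alpha_k^m]=1$. The first coordinate obeys $z_{k+1}=\alpha_kz_k+1$. Since $E[\alpha_k^{m-1}]<1$, the sequence $E[z_k^{m-1}]$ is bounded. Hence
$$E[z_{k+1}^m]-E[z_k^m]=E[(\alpha_kz_k+1)^m-(\alpha_kz_k)^m]\asymp1,$$
and $E[\|x(k)\|^m]\asymp k$. Kronecker products of independent copies of these two systems realize every $\gamma=p+qm/2$.

**Example 3** (failure for $0<m<2$). Let the i.i.d. variables $\alpha_k$ equal $2$ with probability $1/5$ and $1/2$ otherwise, independently of the signs. Then $E[\alpha_k^2]=1$. Consider
$$v_{k+1}=v_k,\qquad z_{k+1}=\alpha_kz_k+v_k,\qquad y_{k+1}=y_k+\varepsilon_kz_k,$$
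started at $(1,0,0)$. For $\max(m,1)<s<2$ we have $E[\alpha_k^s]<1$, so $E[z_k^s]$ is bounded. Khintchine's inequality gives
$$E[\|x(k)\|^m]\asymp E\Big[\Big(\sum_{j<k}z_j^2\Big)^{m/2}\Big]\le\Big(\sum_{j<k}E[z_j^s]\Big)^{m/s}\lesssim k^{m/s}.$$
The stationary solution of $z\mapsto\alpha z+1$ has infinite second moment, because $E[\alpha^2]=1$. Its distance from $z_k$ tends to zero almost surely. By the ergodic theorem, $k^{-1}\sum_{j<k}z_j^2\to\infty$. Thus the $m$th moment is $k^{m/2+o(1)}$, while its ratio to $k^{m/2}$ tends to infinity. It is not comparable to $k^\gamma e^{\lambda k}$ for any real $\gamma,\lambda$.

**Remark 4.** For a periodic signal, Floquet theory gives $\gamma\in m\mathbb N$. Example 2 shows the two mechanisms that randomness adds. Diffusion contributes $m/2$. A rare passage between two subsystems contributes $1$, because it can occur at any of about $t$ times.

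## 4. Proof of the main result

Sections 4.1 to 4.3 treat i.i.d. matrices. Section 4.4 applies the outcome to the cycle matrices.

### 4.1. Moments of discrete-time linear systems with i.i.d. parameters

**Theorem 5.** *Let $m\ge2$, and let $F_k$ be i.i.d. real square matrices with $E[\|F_0\|^m]<\infty$. Let $x_d(k+1)=F_kx_d(k)$ with a constant initial state $x_0$. Either $x_d(k)=0$ almost surely for all large $k$, or*
$$E[\|x_d(k)\|^m]=k^\gamma r^{mk}\big(c(k)+o(1)\big)$$
*with $r>0$, $\gamma\in\mathbb N+\frac m2\mathbb N$ and an almost periodic sequence $c$ with $\inf c>0$.*

We work in a setting that passes to quotients. Let the $F_k$ be i.i.d. elements, with finite $m$th moment, of a finite-dimensional real algebra $\mathcal A$ with unit. Assume that the monoid $\Gamma$ generated by their support spans $\mathcal A$. Put $\Pi_k=F_{k-1}\cdots F_0$, and let $\Pi_k'$ be an independent copy.

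For a finite-dimensional left module $V$ with operator norm $\|\cdot\|_V$, put
$$u_k(V)=E[\|\Pi_k\|_V^m]^{1/m},\qquad \bar u_k(V)=\max_{j\le k}u_j(V),\qquad r(V)=\lim_k u_k(V)^{1/k}.$$
Submultiplicativity gives $u_k\ge r^k$. Call $V$ *stable* if $r(V)<1$, and *bounded* if $u_k(V)$ is bounded. Reversing the factors does not change the law of $\Pi_k$, so each statement has a version for right modules.

**Proposition 6.** *Let $m\ge2$ and $r(\mathcal A)\le1$. Let $\ell\ne0$ be a linear map from $\mathcal A$ to a Euclidean space.*

1. *There is a number $w(\ell)\in\frac1m\mathbb N+\frac12\mathbb N$, the weight of $\ell$, with $\max_{j\le k}\|\ell(\Pi_j)\|_{L^m}\asymp k^{w(\ell)}$.*
2. *For every $w\ge w(\ell)$, the sequence $k^{-mw}E[\|\ell(\Pi_k)\|^m]$ is AAP.*

We begin with four basic facts.

**Lemma 7.**

(a) *(Insertion.) There is $k_0$ such that, uniformly in $i,j$, in $h\in\mathcal A$ and in the linear map $\ell$,*
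$$\|\ell(\Pi_i'h\Pi_j)\|_{L^m}\lesssim\|h\|\sum_{l\le k_0}\|\ell(\Pi_{i+j+l})\|_{L^m}.$$

(b) *If $V$ is simple, then $u_k(V)\lesssim r(V)^k$ for all $k\ge1$.*

(c) *For a submodule $U\subset V$,*
$$u_k(V)\lesssim u_k(U)+u_k(V/U)+\sum_{j=1}^ku_{k-j}(U)\,u_{j-1}(V/U).$$
*Hence $r(V)$ is the largest radius of a composition factor. If one of $U$ and $V/U$ is stable and $W$ is the other, then $\bar u_k(V)\lesssim1+\bar u_k(W)$.*

(d) *Let $V$ be bounded, and let $H(V)$ be the Banach space of continuous $m$-homogeneous functions on $V$. Then F1 applies to $\mathcal Tf(v)=E[f(F_0v)]$. In particular, $\mathcal T^kf$ is AAP, and its Cesàro means converge to a $\mathcal T$-invariant function $f^*$. If $N$ is a norm, then $N^*=((N^m)^*)^{1/m}$ is a seminorm whose kernel is a stable submodule.*

*Proof.* (a) For large $k_0$, the expression $\sum_{l\le k_0}\|\xi(\Pi_l)\|_{L^m}$ is a norm on the dual of $\mathcal A$. Thus $\|\phi(h)\|^m\lesssim\|h\|^m\sum_{l\le k_0}E[\|\phi(\Pi_l)\|^m]$ for every linear $\phi$. Apply this conditionally to $\phi(h)=\ell(\Pi_i'h\Pi_j)$.

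(b) The image of $\mathcal A$ in $\operatorname{End}V$ is a simple algebra. By compactness, $\|g\|_V\|g'\|_V\lesssim\max_h\|ghg'\|_V$, with $h$ ranging over a basis. So (a) gives $u_iu_j\le Cu_{i+j}$, and iteration gives $u_k\le Cr^k$.

(c) Expand the off-diagonal block of the product, and use independence and Minkowski's inequality.

(d) Let $\omega_f$ be the modulus of continuity of $f$ on the unit ball. There we have $|f(gv)-f(gv')|\le\|g\|_V^m\,\omega_f(\|v-v'\|)$, so orbits are bounded and equicontinuous. Invariance makes $U=\ker N^*$ a submodule. The Cesàro means of $u_k(U)^m$ tend to zero, so $U$ is stable. ∎

*Proof of Theorem 5, given Proposition 6.* Restrict the matrices to $V=\operatorname{span}\Gamma x_0$, and put $r=r(V)$. If $r=0$, Lemma 7(b) shows that $F_0$ annihilates every composition factor, so long products vanish.

Otherwise rescale so that $r=1$, and apply Proposition 6 to $\ell(g)=gx_0$ with $\gamma=mw(\ell)$. Insertion gives
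$$1\le u_k(V)\lesssim\sum_{l\le k_0}\|\Pi_{k+l}x_0\|_{L^m}.\tag{2}$$
Together with the definition of $w(\ell)$, this shows that $c\not\equiv0$. So $c$ exceeds a positive constant on a set with bounded gaps. Since $\|\Pi_{k+j}x_0\|_{L^m}\le u_j\|\Pi_kx_0\|_{L^m}$, we get $\inf c>0$. ∎

For $m=2$, Proposition 6 follows from F4, because $E[\|\ell(\Pi_k)\|^2]$ is a linear function of $E[F_0\otimes F_0]^k$. It is also clear when $r(\mathcal A)<1$. **Until the end of Section 4.3 we assume $m>2$ and $r(\mathcal A)=1$.** By Lemma 7(b) and (c), $u_k(\mathcal A)$ grows at most polynomially.

Call a simple module *critical* if its radius is one. Let $J$ be the radical of $\mathcal A$. Let $\mathcal B$ be the product of the critical simple factors of $\mathcal A/J$, and write $\bar g$ for the image of $g$ in $\mathcal B$. The algebra $\mathcal B$ is bounded. Fix an idempotent $\mathsf e\in\mathcal A$ whose image is $1$ in the critical factors and $0$ in the others. A module is stable exactly when $\mathsf e$ annihilates it.

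**Lemma 8.** *$\mathcal A$ is bounded if and only if $\mathsf eJ\mathsf e=0$.*

*Proof.* Suppose that $\mathsf eJ\mathsf e=0$, and put $V_1=\mathcal A\mathsf e\mathcal A$. Then $\mathcal A/V_1$ and $JV_1$ are stable, and $V_1/JV_1$ is semisimple. Lemma 7(b) and (c) show that $\mathcal A$ is bounded.

Conversely, suppose that $\mathcal A$ is bounded and $\mathsf eJ\mathsf e\ne0$. Choose a module $V$ of least dimension with $\mathsf eJ\mathsf eV\ne0$. It is not a sum of proper submodules, so $\hat V=V/JV$ is simple. The space $\mathsf eV$ lies in no proper submodule, so $\hat V$ is critical. Every nonzero submodule contains $\mathsf eJ\mathsf eV$. Hence $V$ has a unique simple submodule $W$, which is critical and lies in $JV$.

We claim that
$$\|g\|_V\lesssim\|g\|_{\hat V},\qquad\|g\|_V\lesssim\|g\|_W\qquad(g\in\Gamma).\tag{3}$$
Lemma 7(d) gives a norm $N$ on $V$ with $\mathcal TN^m=N^m$. The quotient norm $\hat N$ satisfies $\mathcal T\hat N^m\le\hat N^m$. So $\mathcal T^k\hat N^m$ decreases to $f=(\hat N^m)^*\ne0$. Let $\theta=\max f/\hat N^m\le1$. Applying $\mathcal T^k$ to $f\le\theta\hat N^m$ gives $f\le\theta f$ in the limit, so $\theta=1$.

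Take a maximizer $\hat v$ and a lift $v$ with $N(v)=\hat N(\hat v)$. Then $E[\hat N(\Pi_k\hat v)^m]=E[N(\Pi_kv)^m]$ for all $k$. This forces $N(gv)=\hat N(g\hat v)$ for all $g\in\Gamma$. Since $\Gamma v$ spans $V$, the first inequality in (3) follows. The second follows by applying the same argument to the dual module.

Let $\mathcal D$ be the closure of $\mathbb R_{\ge0}\Gamma$ in $\operatorname{End}V$. Let $P\in\mathcal D\setminus\{0\}$ have least rank, and put $V_P=PV$. If $G$ lies in the closure of the semigroup $\{Pg|_{V_P}:g\in\mathcal D\}$, then $GP\in\mathcal D$. So $G$ is zero or invertible. By compactness, the nonzero $G$ have bounded condition numbers. Normalized by $|\det G|=1$, they form a compact subsemigroup of $GL(V_P)$, hence a compact group.

Therefore the algebra $P\mathcal A|_{V_P}$ acts completely reducibly, and its nilpotent ideal $PJ|_{V_P}$ vanishes. By (3), $P$ is nonzero on $\hat V$, so $\mathcal APV=V$. Thus $PJV=PJPV=0$, and $P$ vanishes on $W$. This contradicts (3). ∎

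The next lemma concerns moments that are at most quadratic outside the critical diagonal blocks. It takes the place of the finite-dimensional lift.

**Lemma 9.** *There is a cone $\mathcal Z\subset\mathcal B$ with the following properties.*

(a) *$\operatorname{dist}(\bar\Pi_k,\mathcal Z)\to0$ in $L^m$, and no nonzero $g\in\mathcal B$ satisfies $g\mathcal Z=0$.*

(b) *For every linear $\ell$ there is $b\in\mathbb N$ with $1+\max_{j\le k}E[\|\bar\Pi_j\|^{m-2}\|\ell(\Pi_j)\|^2]\asymp k^b$.*

(c) *Let $d\in\{1,2\}$. Let $\xi_1,\dots,\xi_d$ be functionals with $\|\xi_i(\Pi_k)\|_{L^m}\lesssim k^{w_i}$, where $w_i\ge0$, and put $w=\sum w_i$. Let $f$ be continuous and $(m-d)$-homogeneous on $\mathcal B$, and let $y$ lie in the closure of $\mathcal Z$. Then*
$$k^{-w}E\Big[f(\bar\Pi_ky)\prod_i\xi_i(\Pi_k)\Big]\tag{4}$$
*is AAP. It tends to zero if $w\notin\mathbb N$.*

*Proof.* Represent $\mathcal B$ faithfully on a Euclidean space. Let $\mathcal C$ be the closure of $\mathbb R_{\ge0}\bar\Gamma$. In this proof, a *left ideal* is a nonzero closed cone $X\subset\mathcal C$, not necessarily convex, with $\mathcal CX\subset X$. By compactness, every left ideal contains a minimal one. Let $\mathcal Z$ be the union of the minimal left ideals.

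*Step 1: proof of (a).* Put $\phi=\operatorname{dist}(\cdot,\mathcal Z)^m$, and let $N$ be an invariant norm on $\mathcal B$ from Lemma 7(d). Let $\theta$ be the maximum of $\phi^*/N^m$ on $\mathcal C\setminus\{0\}$. The function $\theta N^m-\phi^*$ is invariant and nonnegative on $\mathcal C$, so its zero set there is a left ideal. This set contains a minimal left ideal, on which $\phi^*=0$. Hence $\theta=0$ and $\phi^*(1)=0$. Since $E[\phi(\bar\Pi_{k+j})]\lesssim E[\phi(\bar\Pi_k)]$ uniformly in $j$, we obtain $E[\phi(\bar\Pi_k)]\to0$.

If $g\mathcal Z=0$, then $g\bar\Pi_k\to0$ in $L^m$. By insertion, the same holds for every element of the two-sided ideal of $\mathcal B$ generated by $g$. If $g\ne0$, that ideal contains the unit of a critical factor, which is impossible.

*Step 2: a compact group.* Fix a minimal left ideal $X$. Then $X=\overline{\mathcal Cx}$ for every nonzero $x\in X$, so all these $x$ have the same kernel. Regard them as injective maps on its orthogonal complement $D$. Their condition numbers are bounded, by compactness. Hence
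$$\mathcal K=\{\kappa\in GL(D):|\det\kappa|=1,\ X\kappa=X\}$$
is a compact group.

Let $z\in\mathcal Z$ and $x,x'\in X$ with $zx\ne0$. We claim that
$$zx'=zx\kappa'\quad\text{for some }\kappa'\in\mathbb R_{\ge0}\mathcal K.\tag{5}$$
Since $\mathcal B$ is semisimple and spanned by $\mathcal C$, there is $g\in\mathcal C$ with $zxgzx\ne0$. Then $zxgz$ is a nonzero element of a minimal left ideal containing $z$, so it has the rank of $z$. Thus $zx$ and $z$ have the same range, and $zx'=zx\kappa'$ for some $\kappa'\in\operatorname{End}D$. If $zx'\ne0$, then $\kappa'$ is invertible and $X=\overline{\mathcal Czx'}=X\kappa'$. This proves (5).

*Step 3: the transfer operator.* Put $s=m-d$ and $\epsilon=\min(1,s/2)$. Fix a finite-dimensional unitary representation $\varrho$ of $\mathcal K$ and modules $V_1,\dots,V_d$. Consider functions $f$ on $X$ whose values are multilinear maps from $V_1\times\dots\times V_d$ to the space of $\varrho$. We require that
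$$f(tx\kappa)=t^s\varrho(\kappa)^{-1}f(x)\qquad(t\ge0,\ \kappa\in\mathcal K)$$
and that $f$ be $\epsilon$-Hölder on the unit sphere of $X$. Let $\|f\|$ and $|f|$ be the Hölder norm and the supremum norm on that sphere. Define
$$\mathcal Lf(x)(v_1,\dots,v_d)=E[f(\bar F_0x)(F_0v_1,\dots,F_0v_d)].$$
Homogeneity gives
$$\|f(y)-f(y')\|\lesssim\|f\|\max(\|y\|,\|y'\|)^{s-\epsilon}\|y-y'\|^\epsilon,\tag{6}$$
so $\mathcal L$ is bounded in both norms. We show that its essential spectral radius is less than one. Composition series make $\mathcal L$ block triangular, so we may assume that the $V_i$ are simple, and hence bounded.

Let $x,x'\in X$ have norm one, and put $\Delta=\|x-x'\|$. Let $g\in\mathcal C$ have norm one, and suppose that $\|g-z\|<\eta\le1/4$ for some $z\in\mathcal Z$. We claim that
$$\|f(gx)-f(gx')\|\le\big(C\eta^{\epsilon/2}\|f\|+C_\eta|f|\big)\Delta^\epsilon.\tag{7}$$
If both $gx$ and $gx'$ have norm at most $\sqrt\eta$, this follows from (6). Otherwise, say, $\|zx\|\ge\sqrt\eta/2$. Take $\kappa'$ from (5). Since $zx(\kappa'-1)=z(x'-x)$, we have $\|\kappa'-1\|\lesssim\Delta/\sqrt\eta$. Therefore
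$$\|gx'-gx\kappa'\|=\|(g-z)(x'-x\kappa')\|\lesssim\sqrt\eta\,\Delta.$$
Now (6) bounds $f(gx')-f(gx\kappa')$ by the first term of (7). Equivariance and the smoothness of $\varrho$ bound $f(gx\kappa')-f(gx)$ by the second.

Use (7) when $\operatorname{dist}(\bar\Pi_k,\mathcal Z)<\eta\|\bar\Pi_k\|$, and use (6) otherwise. Hölder's inequality gives
$$\|\mathcal L^kf\|\le C\Big(\eta^{\epsilon/2}+\big(\eta^{-m}E[\phi(\bar\Pi_k)]\big)^{s/m}\Big)\|f\|+C'_\eta|f|.$$
Choose $\eta$ small and then $k$ large, and apply F2.

*Step 4: proof of (b) and (c).* Take $V_i=\mathcal A$ and $v_i=1$. By Step 3, the expectation in (4) is elementary whenever $y\in X$ and $f$ is a component of an equivariant Hölder function on $X$. Averaging Hölder functions against matrix coefficients of $\mathcal K$ produces such components. By the Peter–Weyl theorem, they span a dense subspace of the continuous $s$-homogeneous functions on $X$. By Hölder's inequality, (4) depends continuously on $f$ and on $y$, uniformly in $k$. So F4 proves (c).

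For (b), use (a) to choose finitely many $y_i\in\mathcal Z$ with $\sum_i\|gy_i\|\asymp\|g\|$ on $\mathcal B$. On a minimal left ideal containing $y_i$, take $f(x)=\int_{\mathcal K}\|x\kappa\|^{m-2}d\kappa\asymp\|x\|^{m-2}$. Summing over $i$ and the components of $\ell$, we find that the expectation in (b) is comparable to an elementary sequence. It is polynomially bounded, so F4 applies. ∎

### 4.2. The order of growth

Call $\mathcal A$ *regular* if Proposition 6(1) holds for it. For a functional $\xi\ne0$, let $I_\xi$ be the largest two-sided ideal in $\ker\xi$. The norm of $g$ modulo $I_\xi$ is comparable to $\max|\xi(hgh')|$, with $h,h'$ ranging over a basis. Insertion gives
$$\max_{j\le k}\|\xi(\Pi_j)\|_{L^m}\lesssim\bar u_k(\mathcal A/I_\xi)\lesssim\max_{j\le k+2k_0}\|\xi(\Pi_j)\|_{L^m}.\tag{8}$$
So it suffices to prove the growth law for $\bar u_k$ of every quotient algebra.

Suppose that $\mathcal A$ is regular. The functionals of weight at most $a$, together with zero, form a subspace. Choosing successive complements and dualizing gives a decomposition
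$$\mathcal A=\bigoplus_a\mathcal A_a,\qquad g=\sum_ag_a,$$
in which every nonzero functional of $g_a$ has weight $a$. We call $a$ the *degree*, and put $\delta_tg=\sum_at^ag_a$.

**Lemma 10.** *Let $\mathcal A$ be regular, and let $\beta\ne0$ be a bilinear map on $\mathcal A$. Put $w(\beta)=\max\{a+a':\beta(\mathcal A_a,\mathcal A_{a'})\ne0\}$. Then*
$$\max_{i,j\le k}\|\beta(\Pi_i',\Pi_j)\|_{L^m}\asymp k^{w(\beta)}.$$

*Proof.* The upper bound follows from independence. For the lower bound, consider the uniformly bounded seminorms $p_k(\xi)=\max_{j\le k}\|\xi(\delta_k^{-1}\Pi_j)\|_{L^m}$. Let $a$ be the least degree on which $\xi$ is nonzero. Restricting to $j\le tk$ for a small fixed $t$ gives
$$\liminf_kp_k(\xi)\ge C^{-1}t^a-C\sum_{a'>a}t^{a'}>0.$$
By equicontinuity, $p_k(\xi)\gtrsim\|\xi\|$ uniformly for large $k$.

Take a sufficiently fine finite net in the dual unit sphere, and a maximizing time for each of its points. This gives sets $D_k\subset\{0,\dots,k\}$ of bounded size with
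$$\sum_{j\in D_k}E[|\xi(\delta_k^{-1}\Pi_j)|^m]\gtrsim\|\xi\|^m\quad\text{for all }\xi.$$
Apply this in each variable to the components of $\beta(\delta_k\cdot,\delta_k\cdot)$, whose norm is comparable to $k^{w(\beta)}$. ∎

Apply the lemma to $\beta(g,h)=(gh)_{a''}$. It shows that $\mathcal A_a\mathcal A_{a'}$ has no component of degree below $a+a'$. Hence
$$\|\delta_t^{-1}(gh)\|\lesssim\|\delta_t^{-1}g\|\,\|\delta_t^{-1}h\|\qquad(t\ge1),\tag{9}$$
and $g*h=\lim_{t\to\infty}\delta_t^{-1}(\delta_tg\cdot\delta_th)$ is a graded associative product. The grading, Lemma 10 and (9) are equally valid for $m=2$.

We need one more inequality. For a seminorm $N$, the numbers $N(X+Y)$ and $(N(X)^m+N(Y)^m)^{1/m}$ differ by at most $2\min(N(X),N(Y))$. Thus, for random $X$ and $Y$,
$$\Big|\,\|N(X+Y)\|_{L^m}-E[N(X)^m+N(Y)^m]^{1/m}\Big|\le2E[N(X)^{m-2}N(Y)^2]^{1/m}.\tag{10}$$

*Proof of Proposition 6(1).* We prove the growth law for $\bar u_k(\mathcal A)$ by induction on $\dim\mathcal A$. By (8), all proper quotients are then regular. We may assume that $\mathcal A$ is unbounded, so that $J\ne0$.

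If $\mathcal A$ has two different minimal ideals, it embeds in the product of the two quotients, and we are done. So let $I$ be its only minimal ideal. Then $I\subset J$ and $JI=IJ=0$. On each side, $I$ is a sum of copies of one simple module. If either of these is stable, Lemma 7(c) gives $\bar u_k(\mathcal A)\asymp\bar u_k(\mathcal A/I)$.

Otherwise $I=\mathsf eI\mathsf e$, and both actions on $I$ factor through $\mathcal B$. Apply Lemma 7(d) on the left and then on the right. Since the actions commute, we obtain a norm $N$ on $I$ with
$$E[N(F_0v)^m]=E[N(vF_0)^m]=N(v)^m.$$
Let $s:\mathcal A\to I$ be a linear projection, and define
$$\beta(g,h)=s(gh)-g\,s(h)-s(g)\,h.$$
This vanishes if $g$ or $h$ lies in $I$, so it is a bilinear map on $\mathcal A/I$. Put $w(\beta)=0$ if $\beta=0$. Let $v_k=\max_{j\le k}\|N(s(\Pi_j))\|_{L^m}$. Then $\bar u_k(\mathcal A)\asymp v_k+\bar u_k(\mathcal A/I)$.

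Take $b$ from Lemma 9(b) with $\ell$ the identity. For $i,j\le k$, put $X=\Pi_i's(\Pi_j)$ and $Y=s(\Pi_i')\Pi_j$. Independence and Hölder's inequality give
$$E[N(X)^{m-2}N(Y)^2]\lesssim E[\|\bar\Pi_i\|^{m-2}\|\Pi_i\|^2]\;E[N(s(\Pi_j))^{m-2}\|\bar\Pi_j\|^2]\lesssim k^bv_k^{m-2}.$$
Now use (10), the invariance of $N$ and Lemma 10, and maximize over $i,j\le k$. The result is
$$|v_{2k}-2^{1/m}v_k|\lesssim k^{b/m}v_k^{1-2/m}+k^{w(\beta)}.\tag{11}$$
Put $\omega=\max(b/2,w(\beta))\in\frac1m\mathbb N+\frac12\mathbb N$. Hölder's inequality gives $k^b\lesssim\bar u_k(\mathcal A)^2$. Lemma 10 and the definition of $\beta$ give $k^{w(\beta)}\lesssim\bar u_{2k}(\mathcal A)$. Hence $\bar u_k(\mathcal A)\gtrsim k^\omega$. There are three cases.

*Case $\omega>1/m$.* Young's inequality turns (11) into $v_{2k}\le(2^{1/m}+\varepsilon)v_k+C_\varepsilon k^\omega$. For small $\varepsilon$ this gives $v_k\lesssim k^\omega$. So $\bar u_k(\mathcal A)\asymp k^\omega+\bar u_k(\mathcal A/I)$, as required.

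*Case $\omega=0$.* If $v_k$ is bounded, we are done. Otherwise (11) gives $v_{2k}/v_k=2^{1/m}+O(v_k^{-2/m})$. So $v_{2^j}$ grows geometrically, and these errors are summable along $k=2^j$. Hence $v_k\asymp k^{1/m}$.

*Case $\omega=1/m$.* We show that this cannot occur. Here $w(\beta)=1/m$, so $\mathcal A/I$ is unbounded. By Lemma 8, $\mathsf eJ\mathsf e\ne I$.

Every nonzero ideal $I'$ of $\mathsf e\mathcal A\mathsf e$ contains $I$, because $I'=\mathsf e(\mathcal AI'\mathcal A)\mathsf e$. Suppose that $(\mathsf eJ\mathsf e)^2=0$. Then $\mathsf eJ\mathsf e$ is a bimodule over the semisimple real algebra $\mathsf e\mathcal A\mathsf e/\mathsf eJ\mathsf e$. It is therefore a sum of minimal ideals and equals $I$, which is false.

So $(\mathsf eJ\mathsf e)^2\supset I$, and there are $g,h\in\mathsf eJ\mathsf e$ with $\beta(g,h)=s(gh)\ne0$. By (8) and Lemma 8, all functionals of weight zero on $\mathcal A/I$ vanish on $g$ and $h$. Thus $w(\beta)\ge2/m$, a contradiction. ∎

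### 4.3. Convergence of the rescaled moments

We now know that $\mathcal A$ is regular. The map $g\mapsto g_0$ is a homomorphism onto the bounded algebra $(\mathcal A_0,*)$, and $\bar g$ depends only on $g_0$. We write $\mathsf e$ also for $\mathsf e_0$. By Lemma 8,
$$\mathsf e*g*\mathsf e=0\qquad\text{whenever }g\in\mathcal A_0\text{ and }\bar g=0.\tag{12}$$

We first treat the least possible positive degree. Put $I=\mathcal A_{1/m}$ and $s(g)=g_{1/m}$. On $I$ define the seminorm
$$|v|=\max\{\|\mathsf e*g*v*h*\mathsf e\|:g,h\in\mathcal A_0,\ \|g\|,\|h\|\le1\}.$$

**Lemma 11.** *If $N\lesssim|\cdot|$ is a seminorm on $I$, then $k^{-1}E[N(s(\Pi_k))^m]$ is AAP.*

*Proof.* Let $I'$ be the span of $\mathcal A_0*\mathsf e*I$. The left module $\mathcal A/(I'+\sum_{a>1/m}\mathcal A_a)$ has the stable submodule $I/I'$ with bounded quotient, so it is bounded. Since nonzero functionals of $s(g)$ have positive weight, $I'=I$. The same argument works on the right. Hence (12) gives
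$$|g*v|+|v*g|\lesssim\|\bar g\|\,\|v\|\qquad(g\in\mathcal A_0,\ v\in I).$$
Also, $E[\|\bar\Pi_k\|^{m-2}\|s(\Pi_k)\|^2]$ is $O(k^{2/m})$, and so it is bounded by Lemma 9(b).

Let $\mathcal T_1,\mathcal T_2$ be the commuting operators on $H(I)$ given by the left and right actions. Put $S_k(f)=E[f(s(\Pi_k))]$. We have
$$s(gh)=g_0*s(h)+s(g)*h_0+s(g_0h_0),$$
and the last term is bounded in $L^m$ for $g=\Pi_i'$, $h=\Pi_j$. Apply (10) as in the derivation of (11), and take $m$th powers. With $f=N^m$ and $\theta=2/m^2$, we obtain
$$S_{i+j}(f)=S_j(\mathcal T_1^if)+S_i(\mathcal T_2^jf)+O\big((i+j)^{1-\theta}\big).$$
This holds with one constant for all the functions $\mathcal T_1^{i'}\mathcal T_2^{j'}f$. Indeed, they are $m$th powers of seminorms bounded by a fixed multiple of $|\cdot|$.

Fix $q$, and divide the $k$ factors into $\nu=\lfloor k/q\rfloor$ blocks of length $q$, the last block absorbing the remainder. Halve the list of blocks repeatedly. At depth $d$ there are at most $2^d$ splittings, each with error $O((2^{-d}k)^{1-\theta})$, and $2^d\lesssim\nu$. Summing the errors gives
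$$\frac{S_k(f)}k=\frac1k\sum_{i<\nu}S_q\big(\mathcal T_1^{k-(i+1)q}\mathcal T_2^{iq}f\big)+O(q^{-\theta}+q/k).$$
For fixed $q$, the average on the right is linear in $f\in H(I)$ and bounded uniformly in $k$. It tends to zero if $\mathcal T_1^jf\to0$ or $\mathcal T_2^jf\to0$. It has the form $\zeta^k(C+o(1))$ if $f$ is a joint eigenfunction with unimodular eigenvalues. By two applications of F1, these functions span a dense subspace. So the average is AAP for every $f$. Now let $q\to\infty$. ∎

*Proof of Proposition 6(2).* Put $Y_k=\delta_k^{-1}\Pi_k$. In $L^m$ we have $k^{-w}\ell(\Pi_k)=\ell((Y_k)_w)+o(1)$. So it suffices to show that $E[\|\ell(Y_k)\|^m]$ is AAP for every linear $\ell$.

*Step 1: limit variables.* Say that random elements $X_\iota$ of $\mathcal A$ converge to $X$ if $E[f(X_\iota)]\to E[f(X)]$ for all $f\in H(\mathcal A)$. We identify variables with the same such expectations. This is weak convergence of the finite measures $E[\|X\|^m;X/\|X\|\in\cdot\,]$ on the unit sphere. Thus $L^m$-bounded nets have convergent subnets. If independent factors converge after applying $\delta_k^{-1}$, with $k\to\infty$, then their rescaled product converges to the $*$-product of independent limits.

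Let $b\mathbb Z$ be the Bohr compactification of $\mathbb Z$. For $z\in b\mathbb Z$, consider nets with $k\to\infty$ in $\mathbb N$ and $k\to z$ in $b\mathbb Z$. A bounded sequence is AAP exactly when its limits along such nets depend only on $z$. Indeed, these limits then form a closed graph, and so define a continuous function on $b\mathbb Z$.

Let $\Lambda(z)$ be the set of limits of $Y_k$ along such nets. We must show that $E[\|\ell(Y)\|^m]$ is the same for all $Y\in\Lambda(z)$.

By Lemma 7(d), $(\Pi_k)_0$ has a limit $P_z$ depending only on $z$. It lies in the ideal of $\mathcal A_0$ generated by $\mathsf e$, because the quotient by that ideal is stable. By Lemma 9(a), $\bar P_z$ lies in the closure of $\mathcal Z$.

Let $W\in\Lambda(z)$ and $2a\notin\mathbb N$. Lemma 9(c) gives $E[\|\bar Wy\|^{m-2}\|W_a\|^2]=0$ for every $y\in\mathcal Z$. With Lemma 9(a), this shows that almost surely
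$$\bar W\ne0\quad\Longrightarrow\quad W_a=0\ \text{ for all }a\notin\tfrac12\mathbb N.\tag{13}$$

*Step 2: factorization.* Fix $Y\in\Lambda(z)$ and an integer $\nu\ge1$. Every neighborhood of $0$ in $b\mathbb Z$ meets $\mathbb Z$ in a set with bounded gaps. So, along a subnet, we can choose integers
$$r=\sqrt k+o(\sqrt k),\qquad j=k/\nu-3\sqrt k+o(\sqrt k)$$
that both tend to $0$ in $b\mathbb Z$. The remainder $k-\nu(j+2r)$ tends to infinity, is $o(k)$, and tends to $z$ in $b\mathbb Z$. Along a further subnet, $Y_j\to W\in\Lambda(0)$. Blocks of length $o(k)$ have no positive-degree part in the limit. Therefore
$$Y=P_z*B_\nu*\dots*B_1,$$
where the $B_i$ are copies of $(\delta_{1/\nu}W)*P*P'$. Here $P,P'$ are copies of $P_0$, and all factors are independent.

Each partial product is a limit of variables $\delta_k^{-1}\Pi_i$ with $i\le k$. Its $L^m$ norm is therefore bounded independently of $\nu$.

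*Step 3: replacement.* Factor another $\tilde Y\in\Lambda(z)$ in the same way, with $\tilde W\in\Lambda(0)$. Replace the copies of $W$ by copies of $\tilde W$, one at a time. In one replacement, condition on all the other variables. With $\varepsilon=1/\nu$, we must compare $E[\|L\delta_\varepsilon W\|^m]$ and $E[\|L\delta_\varepsilon\tilde W\|^m]$, where
$$Lg=\ell(U*g*P*P'*U')$$
and $U,U'$ are partial products. The $m$th moment of $\|L\|$ is bounded independently of $\nu$.

The product $U$ ends with a copy of $P_0$ or $P_z$. So (12) shows that $Lg$, for $g\in\mathcal A_0$, is a linear function of $\bar g\bar P$. Likewise, $\|Lv\|\lesssim|v|$ on $I$.

Put $\psi=\|\cdot\|^m$. Its second derivative is locally Hölder, and its first two derivatives vanish at zero. On $\{\bar W\ne0\}$, use (13) and Taylor's formula. On $\{\bar W=0\}$, we have $LW_0=0$, and the lowest remaining degree is $1/m$. Together these give, for some fixed $\eta>0$,
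$$\begin{aligned}
E[\psi(L\delta_\varepsilon W)]={}&E[\psi(LW_0)]+\varepsilon^{1/2}E[\psi'(LW_0)LW_{1/2}]+\varepsilon E[\psi'(LW_0)LW_1]\\
&+\tfrac\varepsilon2E[\psi''(LW_0)(LW_{1/2},LW_{1/2})]+\varepsilon E[\psi(LW_{1/m})]+O(\|L\|^m\varepsilon^{1+\eta}).
\end{aligned}$$
The error is uniform over $W\in\Lambda(0)$.

Each of the five expectations is a limit of the same expression with $Y_k$ in place of $W$. These five sequences are AAP: the first by Lemma 7(d), the next three by Lemma 9(c) with $y=\bar P$, and the last by Lemma 11. So all five expectations agree for $W$ and $\tilde W$.

Each replacement therefore costs $O(\nu^{-1-\eta})$, and
$$\big|E[\|\ell(Y)\|^m]-E[\|\ell(\tilde Y)\|^m]\big|\lesssim\nu^{-\eta}.$$
Letting $\nu\to\infty$ completes the proof. ∎

### 4.4. Proof of Theorem 1

Let $V$ be the smallest subspace that contains $x_0$ and is invariant under the support of $M_0$. Take $F_k=M_k|_V$, and let $\mathcal A\subset\operatorname{End}V$ be the algebra generated by their support.

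The radius of $e^{-\mu R_1}F_0$ is continuous in $\mu$, by A2. It is at least one at $\mu=-K$ and at most one at $\mu=K$, by (1). Choose $\mu$ for which it equals one, and put $\lambda=m\mu$. Replacing $A_s$ by $A_s-\mu I$, we may assume that $\lambda=0$ and $r(\mathcal A)=1$.

Let $w$ be the highest degree in $\mathcal A$. By (2), it is the weight of $g\mapsto gx_0$. Put
$$\gamma=mw,\qquad Q(t)=E[\|x(t)\|^m],\qquad q(t)=t^{-\gamma}Q(t),\qquad\tau(t)=\min\{k:Z_k\ge t\}.$$
We have $\|\Pi_k\|\le e^{KZ_k}$ and $P(Z_k\le s)\le e^sE[e^{-R_1}]^k$. So for every $C_1$ there is $C_2$ such that
$$\sum_{k>C_2t}E[\|\Pi_k\|^m;Z_k\le C_1t]\to0.\tag{14}$$

*Step 1: stopped products.* We claim that
$$\|(\Pi_{\tau(t)})_a\|_{L^m}\lesssim(1+t)^a\qquad\text{for all }t\ge0\text{ and all degrees }a.\tag{15}$$
For $t\le1$ this follows from (1). Fix $t\ge1$, and put $y(s)=\|\delta_t^{-1}\Pi_{\tau(s)}\|_{L^m}$. By (14),
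$$\int_0^ty(s)^m\,ds\le T\sum_kE[\|\delta_t^{-1}\Pi_k\|^m;Z_k\le t+T]\lesssim t.$$
So there is $s\in[0,t]$ with $y(s)\lesssim1$ and $y(t-s)\lesssim1$.

Run cycles until their total length reaches $s$, and then run fresh cycles until their total length reaches $t-s$. The resulting product differs from $\Pi_{\tau(t)}$ by a left factor of duration at most $2T$. The inverse of that factor is bounded in $\mathcal A$. Independence and (9) give $y(t)\lesssim y(s)y(t-s)\lesssim1$. This proves (15), and shows that $q$ is bounded for $t\ge1$.

*Step 2: the top degree.* The space $V_w=\mathcal A_wx_0$ is a submodule, and elements of positive degree annihilate it. For $v\in V_w$, put $G(s,v)=E[\|\Phi(s)v\|^m]$. By (1) and (15), $G$ is bounded and Lipschitz for $s\ge0$ and $\|v\|\le1$.

For $h,h'\ge0$, put $D(s,v)=G(s+h,v)-G(s+h',v)$. For $s\ge T$, regeneration at $\tau=\tau(s-T)$ gives
$$D(s,v)=E[D(s-Z_\tau,\Pi_\tau v)],\qquad0\le s-Z_\tau\le T.$$
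By (15), the supremum of $|D|$ over $s\ge0$ and $\|v\|\le1$ is at most a constant times its supremum over $s\le T$. By the Arzelà–Ascoli theorem, the translates of $G$ are relatively compact. So F3 gives
$$G(s,\cdot)=G_{\rm ap}(s,\cdot)+o(1)$$
with $G_{\rm ap}$ almost periodic with values in $H(V_w)$.

*Step 3: Fourier means.* We claim that, for every $\theta\in\mathbb R$ and $\eta>0$,
$$\frac1{\eta t}\int_t^{(1+\eta)t}e^{-i\theta u}q(u)\,du\quad\text{converges as }t\to\infty.\tag{16}$$

First let $A$ be a fixed matrix and $\psi$ a continuous function. Then
$$k^{-\gamma}E\big[\psi(Z_k/k,\cos\theta Z_k,\sin\theta Z_k)\,\|A\Pi_kx_0\|^m\big]\tag{17}$$
is AAP. To see this, note that $Z_k/k\in[0,T]$. By linearity and Weierstrass approximation, we may take $\psi=|p|^m$ for a real polynomial $p$ of some degree $d$. The function $k^dp(Z/k,\cos\theta Z,\sin\theta Z)$ of $(k,Z)$ has a finite-dimensional span of translates. It is thus a matrix coefficient of a representation $\varrho$ of $\mathbb R^2$ with polynomial growth. Now apply Proposition 6(2), with exponent $d+w$, to the i.i.d. matrices $\varrho(1,R_{k+1})\otimes F_k$.

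Since $q$ is bounded, (16) follows if $t^{-1-\gamma}\int\phi(u/t)e^{-i\theta u}Q(u)\,du$ converges for every continuous $\phi$ with compact support in $(0,\infty)$. Put
$$f(v)=E\int_0^{R_1}e^{-i\theta s}\|\Phi(s)v\|^m\,ds,\qquad a_k(\rho)=k^{-\gamma}E\big[\phi(\rho Z_k/k)\,e^{-i\theta Z_k}f(\Pi_kx_0)\big].$$
Split the integral into cycles. By (14) and the uniform continuity of $\phi$, the quantity in question equals
$$\frac1t\sum_{1\le k\le C_2t}(k/t)^\gamma a_k(k/t)+o(1).$$
The function $f$ is a mixture of functions $\|Av\|^m$ with $A$ in a bounded set. So (17) shows that $a_k(\rho)$ is AAP in $k$, and hence has a Cesàro mean $a(\rho)$. The $a_k$ are uniformly bounded and equicontinuous in $\rho$. The sum therefore converges to $\int_0^{C_2}\rho^\gamma a(\rho)\,d\rho$, which proves (16).

*Step 4: conclusion.* Fix $\eta\in(0,1)$. Put $\tau=\tau(t)$ and $v_t=t^{-w}(\Pi_\tau)_wx_0\in V_w$. By (15), $v_t$ is bounded in $L^m$.

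Let $t+\sqrt t\le u\le(1+\eta)t$. Then $x(u)=\Phi'(u-Z_\tau)\Pi_\tau x_0$, where $\Phi'$ is an independent copy of $\Phi$. On $V$, the matrix $\Phi'(s)$ is a bounded matrix times a copy of $\Pi_{\tau(s)}$. Products of total degree greater than $w$ vanish. So by (15), the components $(\Pi_\tau)_a$ with $a<w$ contribute to $\|x(u)\|_{L^m}$ at most a constant times
$$\sum_{a<w,\ a+a'\le w}t^a(1+\eta t)^{a'}=t^w\big(O(\eta^{1/m})+o(1)\big).$$
With Step 2 we obtain, uniformly in $u$,
$$q(u)=E[G_{\rm ap}(u-Z_\tau,v_t)]+O(\eta^{1/m})+o(1).$$

Given $\varepsilon>0$, choose the kernel $B$ of F3 for $G_{\rm ap}$. It serves equally for every translate of $G_{\rm ap}$. Since $B$ is nonnegative with mean one, we get for $t'=(1+\eta)t$
$$q(t')=\frac1{\eta t}\int_t^{t'}B(t'-u)q(u)\,du+O(\varepsilon+\eta^{1/m})+o(1),$$
with an implied constant independent of $B$. By (16), the integral term is a fixed trigonometric polynomial in $t'$ plus $o(1)$. Since $\varepsilon$ and $\eta$ are arbitrary, $q=c+o(1)$ with $c$ almost periodic.

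Finally, (1), independence and Theorem 5 give
$$\int_0^tQ(u)\,du\gtrsim E[R_1]\sum_{k\le t/T-1}E[\|\Pi_kx_0\|^m]\gtrsim t^{\gamma+1}.$$
So $c\not\equiv0$, and $q$ exceeds a positive constant on a set with bounded gaps. By (1), $\inf c=\liminf q>0$. ∎

## 5. Discrete-time case

Let $\sigma$ be a regenerative process on $\mathbb N$, and consider
$$\Sigma_d:\quad x(k+1)=A_{\sigma_k}x(k),\qquad x(0)=x_0.$$
The invertibility assumption A4 of [1] is not needed here.

**Theorem 12.** *Assume A2 and A3, and let $m\ge2$. Then the conclusion of Theorem 5 holds for the state of $\Sigma_d$.*

*Proof.* Define a random linear map $F$ on $\bigoplus_{j=1}^T(\mathbb R^n)^j$. On a summand with $j\ge2$, it deletes the first entry and moves the result to summand $j-1$. On the first summand, it draws a fresh cycle, of length $R$ say. It then maps $v$ to the list of the next $R$ states from $v$, placed in summand $R$.

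Let $X(k)$ be driven by independent copies of $F$, starting from $x_0$ in the first summand. At each time, $X(k)$ lies in a single summand. Let $L$ add up the first entries of all summands. Then $LX(k)$ has the law of $x(k)$, and $\|LX(k)\|\asymp\|X(k)\|$ by A2 and A3.

Apply Theorem 5 to $X$. If $X$ does not vanish, Proposition 6(2) shows that $k^{-\gamma}r^{-mk}E[\|LX(k)\|^m]$ is AAP. The comparison of norms shows that its lower limit is positive. ∎

**Remark 13.** The same argument covers discrete-time Markov jump linear systems with finitely many modes and a fixed initial mode. Represent the chain by i.i.d. random maps $\phi$ of the mode set. Use one copy of $\mathbb R^n$ for each mode, and let $F$ map copy $i$ to copy $\phi(i)$ by $A_i$.

## 6. Conclusion

For bounded cycle lengths, bounded mode matrices and every real $m\ge2$, the $m$th moment of a nonzero solution of a regenerative switched linear system has the Floquet form $t^\gamma e^{\lambda t}(c(t)+o(1))$. The possible exponents $\gamma$ are exactly the elements of $\mathbb N+\frac m2\mathbb N$, and the statement fails for every $0<m<2$. We have not determined the possible growth rates below $m=2$, or those of continuous-time systems with unbounded cycles.

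## References

[1] M. Ogura, C. F. Martin, Stability analysis of linear systems subject to regenerative switchings, arXiv:1403.6764.

[2] M. Ogura, V. M. Preciado, Stability of Markov regenerative switched linear systems, arXiv:1501.03474.

[3] M. Ogura, V. M. Preciado, R. Jungers, Efficient method for computing lower bounds on the $p$-radius of switched linear systems, arXiv:1503.03034.

[4] V. Yu. Protasov, The generalized joint spectral radius. A geometric approach, Izv. Math. 61 (1997).

[5] D.-J. Feng, Lyapunov exponents for products of matrices and multifractal analysis. Part II: General matrices, Israel J. Math. 170 (2009).

[6] Y. Guivarc'h, É. Le Page, Spectral gap properties for linear random walks and Pareto's asymptotics for affine stochastic recursions, Ann. Inst. H. Poincaré Probab. Statist. 52 (2016) 503–574.

[7] E. Damek, M. Matsui, Tails of bivariate stochastic recurrence equation with triangular matrices, arXiv:2110.04546.

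[8] M. Matsui, W. Świątkowski, Tail indices for $AX+B$ recursion with triangular matrices, arXiv:1808.09678.

[9] B. K. Beare, A. A. Toda, Reducible Markov modulation, pole order, and tail behavior in random growth models, arXiv:2405.13556.

[10] V. Yu. Protasov, R. M. Jungers, Resonance and marginal instability of switching systems, arXiv:1411.0497.

[11] J. Varney, I. D. Morris, On marginal growth rates of matrix products, arXiv:2209.00449.

[12] G. Högnäs, A. Mukherjea, Probability Measures on Semigroups, 2nd ed., Springer, 2011.

[13] P. Crépel, A. Raugi, Théorème central limite sur les groupes nilpotents, Ann. Inst. H. Poincaré B 14 (1978).

[14] T. Eisner, B. Farkas, M. Haase, R. Nagel, Operator Theoretic Aspects of Ergodic Theory, Springer, 2015.

[15] H. Hennion, Sur un théorème spectral et son application aux noyaux lipchitziens, Proc. Amer. Math. Soc. 118 (1993) 627–634.

[16] W. M. Ruess, W. H. Summers, Compactness in spaces of vector valued continuous functions and asymptotic almost periodicity, Math. Nachr. 135 (1988).

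[17] B. M. Levitan, V. V. Zhikov, Almost Periodic Functions and Differential Equations, Cambridge University Press, 1982.
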